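\documentclass[12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Om}{\Omega}
\newcommand{\LT}{{L^2(\Omega)}}
\newcommand{\LI}{{L^\infty(\Omega)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\err}{\mathrm{err}_h}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}

\title[Error Estimates Uniform in the Tracking Points]
{Error Estimates Uniform in the Tracking Points for an Elliptic Optimal
Control Problem with Pointwise Control Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the worst-case finite element error for a point tracking problem with box constraints on the control, when the number and the positions of the tracking points are arbitrary. The domain is a convex polygon or polyhedron, the meshes are quasi-uniform, the regularization parameter is fixed and the total weight of the data is bounded. States are piecewise linear, and controls are piecewise constant or variationally discretized. If the largest dihedral angle $\omega$ of the polyhedron exceeds $\pi/2$, then the worst-case $L^2$ error of the control has the exact order $h^{3\pi/(2(\pi+\omega))}$, which is worse than first order. One tracking point, placed according to the mesh, attains it. First order is recovered up to a logarithm if the points stay at distance $h^{2/3}$ from the obtuse edges, and the exponent $2/3$ is sharp. If $\omega\leq\pi/2$, the worst-case error is $O(h|\ln h|^{1/2})$, and there are meshes of a box on which the logarithm is needed. For polygons the exact order is $h$.
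\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}
Let $\Om$ be a bounded convex polygon ($d=2$) or polyhedron ($d=3$), and fix numbers $\beta>0$, $a<b$ and $M>0$. A \emph{configuration} consists of any number $J$ of points $x_j\in\Om$, weights $w_j>0$ and targets $d_j\in\R$ such that
\begin{equation}\label{eq:Size}
 \sum_{j=1}^J w_j(1+|d_j|)\leq M.
\end{equation}
The associated point tracking problem is to minimize
\begin{equation}\label{eq:Cost}
 \frac12\sum_{j=1}^J w_j[y(x_j)-d_j]^2+\frac\beta2\|u\|_\LT^2
\end{equation}
over the pairs $(y,u)\in H^1_0(\Om)\times\LT$ that satisfy
\begin{equation}\label{eq:Constraints}
 -\Delta y=u\quad\text{and}\quad a\leq u\leq b\qquad\text{in }\Om.
\end{equation}

Finite element methods for the case $w_j=1$ are analyzed in \cite{CGY,BDE,AOS,BMV}, and Brenner and Sung \cite{BS} derive the best of the known estimates by a single argument. In three dimensions the $L^2$ error of the control is $O(h|\ln h|)$, both for piecewise constant controls and for the variational discretization. In two dimensions the respective errors are $O(h)$ and $O(h^2|\ln h|)$. The order $h|\ln h|$ has also been obtained for a bilinear problem in \cite{OQS}.

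These results concern a fixed configuration. The three-dimensional proof in \cite{BS}, for instance, surrounds the tracking points by disjoint balls inside $\Om$ and lets $h$ be small compared with their radii. On a given mesh, however, the points may be close to each other or to the boundary. We therefore ask: \emph{what accuracy does a mesh guarantee for all configurations at once?}

In three dimensions the answer depends on the largest dihedral angle $\omega$ of $\Om$. Let $\mathcal{E}_h$ be the supremum over all configurations of the $L^2$ error of the control, for either discretization. For every quasi-uniform family of meshes and small $h$ we prove (cf.\ Theorems~\ref{thm:Upper}, \ref{thm:Interior} and \ref{thm:Edge})
\begin{alignat}{2}
 ch\leq\mathcal{E}_h&\leq Ch&\qquad&\text{if $d=2$},\label{eq:Main1}\\
 ch\leq\mathcal{E}_h&\leq Ch|\ln h|^{1/2}&&\text{if $d=3$ and $\omega\leq\pi/2$},\label{eq:Main2}\\
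 ch^{\frac{3\pi}{2(\pi+\omega)}}\leq\mathcal{E}_h&\leq Ch^{\frac{3\pi}{2(\pi+\omega)}}
 &&\text{if $d=3$ and $\omega>\pi/2$}.\label{eq:Main3}
\end{alignat}
The upper bound in \eqref{eq:Main2} is attained on an explicit family of meshes of a box (cf.\ Theorem~\ref{thm:Log}). The order in \eqref{eq:Main3} lies strictly between $3/4$ and $1$; it is $9/10$ for a regular hexagonal prism. We also determine, up to logarithms, the worst-case error when the points keep a prescribed distance from the obtuse edges. It shows that the loss of order comes from a layer of width $h^{2/3}$ around these edges. For a fixed configuration in any convex polyhedron, our estimate lowers the bound $h|\ln h|$ of \cite{BMV,BS} to $h|\ln h|^{1/2}$.

The exponent in \eqref{eq:Main3} can be understood as follows. Let $\lambda=\pi/\omega$. A point at distance $h$ from the edge generates an adjoint state of size $h^\lambda R^{-1-\lambda}$ at distance $R$. Linear elements can miss this amplitude by a fixed factor. The control is then wrong by a fixed amount on a ball of radius $R\approx h^{\lambda/(1+\lambda)}$, which is much larger than an element. For the matching upper bound we use the fact that the box constraints truncate the error of the adjoint state, and we estimate the truncated error by a Calder\'on--Zygmund argument.

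Sections~\ref{sec:Continuous} and \ref{sec:Discrete} describe the continuous and the discrete problems. In Section~\ref{sec:SetUp} the error is reduced to two quantities that involve only the Poisson equation. Upper bounds are proved in Section~\ref{sec:Errors}, lower bounds in Section~\ref{sec:Lower}, and Section~\ref{sec:Conclusion} contains final comments. Two technical ingredients are postponed to Appendices~\ref{app:Harmonic} and \ref{app:Pointwise}.

The positive constants $c$ and $C$ may depend on $\Om$, $a$, $b$, $\beta$, $M$ and the quasi-uniformity of the meshes. They do not depend on $h$, on the configuration, or on the parameter $\rho$ introduced in Section~\ref{sec:Errors}. We always assume $h\leq h_0$, where $h_0<1$ has the same dependence as $C$. The inner product of $\LT$ is written $(\cdot,\cdot)$.

\section{Continuous Problem}\label{sec:Continuous}
Let $G$ be the solution operator of $-\Delta$ with zero boundary values and let $G(x,\xi)$ be its kernel. Since $\Om$ is convex, we have (cf.\ \cite{Grisvard})
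\begin{equation}\label{eq:ER}
 \|Gf\|_\LI+\|Gf\|_{H^2(\Om)}\leq C\|f\|_\LT.
\end{equation}
By a \emph{source} we mean a finite combination $\nu=\sum_j\nu_j\delta_{x_j}$ of Dirac measures in $\Om$. Its total variation is $\|\nu\|$, and $G\nu=\sum_j\nu_jG(\cdot,x_j)\in\LT$. Let $P(t)=\max(a,\min(b,t))$.

The problem \eqref{eq:Cost}--\eqref{eq:Constraints} has exactly one solution $(\bar y,\bar u)$. The following conditions are necessary and sufficient for optimality (cf.\ \cite[Theorem~2.3 and Proposition~2.4]{BMV}; the weights do not affect the proof):
\begin{equation}\label{eq:Optimality}
 \bar y=G\bar u,\qquad \bar u=P(-G\bar\nu/\beta),\qquad
 \bar\nu=\sum_{j=1}^Jw_j[\bar y(x_j)-d_j]\delta_{x_j}.
\end{equation}
All admissible states are bounded by $y_{\max}=\max(|a|,|b|)\|G1\|_\LI$. Hence \eqref{eq:Size} gives
\begin{equation}\label{eq:Mass}
 \|\bar\nu\|\leq C.
\end{equation}

The first lemma is a quantitative form of a known truncation argument (cf.\ \cite{CMV} and \cite[Proposition~2.5]{BMV}).

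\begin{lemma}\label{lem:H1}
The optimal control satisfies $\beta\|\nabla\bar u\|_\LT^2\leq(b-a)\|\bar\nu\|$.
\end{lemma}
\begin{proof}
Let $\nu_\epsilon\in C_c^\infty(\Om)$ be a mollification of $\bar\nu$ and $u_\epsilon=P(-G\nu_\epsilon/\beta)$. The function $u_\epsilon-P(0)$ belongs to $H^1_0(\Om)$ and is bounded by $b-a$, so that
\[
 \beta\|\nabla u_\epsilon\|_\LT^2=-(\nabla G\nu_\epsilon,\nabla u_\epsilon)
 =-(\nu_\epsilon,u_\epsilon-P(0))\leq(b-a)\|\bar\nu\|.
\]
The lemma follows because $u_\epsilon\to\bar u$ in $\LT$.
\end{proof}

Every small source occurs in \eqref{eq:Optimality}. Set $\kappa=M/(2+y_{\max})$.

\begin{lemma}\label{lem:Realization}
If $\nu$ is a nonzero source with $\|\nu\|\leq\kappa$, then $\bar\nu=\nu$ for a configuration whose tracking points are the atoms of $\nu$.
\end{lemma}
\begin{proof}
Let $u=P(-G\nu/\beta)$, $y=Gu$, $w_j=|\nu_j|$ and $d_j=y(x_j)-\sgn\nu_j$. Then \eqref{eq:Size} holds and $(y,u,\nu)$ solves \eqref{eq:Optimality}.
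\end{proof}

\section{Discrete Problems}\label{sec:Discrete}
We consider a quasi-uniform family of conforming simplicial meshes $\cT_h$ of $\Om$. The elements are closed, their diameters are at most $h$, and each contains the ball of radius $2c_0h$ about its centroid, for a fixed $c_0>0$. Let $V_h\subset H^1_0(\Om)$ be the space of continuous piecewise linear functions, $I_h$ the nodal interpolation operator and $R_h$ the Ritz projection onto $V_h$.

For a function in $\LT$ or a source, $G_h$ denotes the Galerkin solution operator with values in $V_h$, and $E_h=G-G_h$. By symmetry,
\begin{equation}\label{eq:Symmetry}
 (G\nu,f)=\sum_j\nu_j(Gf)(x_j),\qquad (G_h\nu,f)=\sum_j\nu_j(G_hf)(x_j).
\end{equation}
The first of the estimates
\begin{equation}\label{eq:Crude}
 \|E_hf\|_\LI\leq Ch^{2-d/2}\|f\|_\LT,\qquad \|E_h\nu\|_\LT\leq Ch^{2-d/2}\|\nu\|
\end{equation}
is classical (cf.\ \cite[p.~168]{Ciarlet}), and the second follows from it by \eqref{eq:Symmetry}. Together with \eqref{eq:ER} they yield
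\begin{equation}\label{eq:Stability}
 \|G_hf\|_\LI\leq C\|f\|_\LT,\qquad \|G_h\nu\|_\LT\leq C\|\nu\|.
\end{equation}

The control space $W_h$ is either the space of piecewise constant functions or, for the variational discretization of Hinze \cite{Hinze}, all of $\LT$. As in \cite{BS}, we treat the two cases together through the $L^2$ projection $Q_h$ onto $W_h$. The discrete solution $(\bar y_h,\bar u_h)$ minimizes \eqref{eq:Cost} among the pairs $(G_hu_h,u_h)$ with $u_h\in W_h$ and $a\leq u_h\leq b$. It is determined by
\begin{equation}\label{eq:DOptimality}
 \bar y_h=G_h\bar u_h,\qquad \bar u_h=P(-Q_hG_h\bar\nu_h/\beta),\qquad
 \bar\nu_h=\sum_{j=1}^Jw_j[\bar y_h(x_j)-d_j]\delta_{x_j}.
\end{equation}
All results below hold for both choices of $W_h$.

\section{Set-Up for the Error Analysis}\label{sec:SetUp}
We write $|v|_w^2=\sum_jw_jv(x_j)^2$ and measure the error by
\[
 \err=\big(|\bar y-\bar y_h|_w^2+\beta\|\bar u-\bar u_h\|_\LT^2\big)^{1/2}.
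\]
It is governed by the two quantities
\begin{equation}\label{eq:Dh}
 D_h(\nu)=\|P(-G\nu/\beta)-P(-Q_hG_h\nu/\beta)\|_\LT,\qquad
 S_h=\max_{1\leq j\leq J}|(E_h\bar u)(x_j)|.
\end{equation}

\begin{lemma}\label{lem:Reduction}
For every configuration,
\begin{align}
 \err&\leq C\big(D_h(\bar\nu)+S_h\big),\label{eq:Reduction1}\\
 D_h(\bar\nu)&\leq C\big(\|\bar u-\bar u_h\|_\LT+S_h\big).\label{eq:Reduction2}
\end{align}
\end{lemma}
\begin{proof}
Let $\tilde u_h=P(-Q_hG_h\bar\nu/\beta)$ and $\tilde y_h=G_h\tilde u_h$, so that $D_h(\bar\nu)=\|\bar u-\tilde u_h\|_\LT$. The projection formulas for $\tilde u_h$ and $\bar u_h$ imply
\[
 (\beta\tilde u_h+G_h\bar\nu,\bar u_h-\tilde u_h)\geq0,\qquad
 (\beta\bar u_h+G_h\bar\nu_h,\tilde u_h-\bar u_h)\geq0.
\]
We add these inequalities and use \eqref{eq:Symmetry} to get
\begin{align*}
 \beta\|\bar u_h-\tilde u_h\|_\LT^2
 &\leq\sum_{j=1}^Jw_j[\bar y(x_j)-\bar y_h(x_j)][\bar y_h(x_j)-\tilde y_h(x_j)]\\
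 &\leq-\tfrac12|\bar y-\bar y_h|_w^2+\tfrac12|\bar y-\tilde y_h|_w^2.
\end{align*}
Since $\bar y-\tilde y_h=E_h\bar u+G_h(\bar u-\tilde u_h)$, the estimate \eqref{eq:Reduction1} follows from \eqref{eq:Size} and \eqref{eq:Stability}.

The same two estimates give
\begin{align*}
 \|\tilde u_h-\bar u_h\|_\LT\leq C\|\bar\nu-\bar\nu_h\|
 &\leq C\max_j|\bar y(x_j)-\bar y_h(x_j)|\\
 &\leq C\big(S_h+\|\bar u-\bar u_h\|_\LT\big),
\end{align*}
which proves \eqref{eq:Reduction2}.
\end{proof}

The control constraints enter through the truncation in the next estimate.

\begin{lemma}\label{lem:Truncation}
For every configuration,
\[
 D_h(\bar\nu)\leq C\big(h+\|\min(1,|E_h\bar\nu|)\|_\LT\big).
\]
\end{lemma}
\begin{proof}
Let $v=-G_h\bar\nu/\beta$. Because $|P(s)-P(t)|\leq\min(b-a,|s-t|)$, we have
\begin{equation}\label{eq:Truncation}
 |\bar u-P(v)|\leq C\min(1,|E_h\bar\nu|).
\end{equation}
This settles the variational discretization.

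For piecewise constant controls, $Q_hv$ equals on each element $T$ the value of $v$ at the centroid. Each of the sets $\{v\geq Q_hv\}$ and $\{v\leq Q_hv\}$ therefore contains a half-ball of radius $2c_0h$ in $T$. As $P$ is monotone, the inequality $|P(Q_hv)-Q_h\bar u|\leq|P(v)-Q_h\bar u|$ holds on one of them. Its left-hand side is constant on $T$, and so
\[
 \|P(Q_hv)-Q_h\bar u\|_{L^2(T)}\leq C\|P(v)-Q_h\bar u\|_{L^2(T)}.
\]
Consequently $D_h(\bar\nu)\leq C(\|\bar u-P(v)\|_\LT+\|\bar u-Q_h\bar u\|_\LT)$. The last norm is at most $Ch$ by \eqref{eq:Mass} and Lemma~\ref{lem:H1}, and \eqref{eq:Truncation} completes the proof.
\end{proof}

\section{Error Estimates}\label{sec:Errors}
Let $d=3$ in Sections~\ref{subsec:Pointwise} and \ref{subsec:Truncated}. We denote by $\Sigma$ the union of the closed edges of $\Om$ whose dihedral angles exceed $\pi/2$, and we define
\begin{equation}\label{eq:Parameters}
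 \sigma(x)=\dist(x,\Sigma),\qquad \lambda=\frac\pi\omega,\qquad \theta=\frac{3}{2(1+\lambda)}.
\end{equation}
If $\Sigma$ is empty we set instead $\sigma\equiv\infty$ and $\lambda=3/2$, so that $\sigma^{\lambda-2}\equiv0$. Thus $1<\lambda<2$ in all cases.

For $\rho\geq0$, let $\cX_\rho$ be the set of configurations with $\sigma(x_j)\geq\rho$ for all $j$. In particular $\cX_0$ contains every configuration. We put $\rho_h=\max(\rho,h)$ and
\[
 \Theta_h(\rho)=h^2\rho_h^{\lambda-2}\big(1+\ln(\rho_h/h)\big)\quad\text{if }\Sigma\neq\emptyset,
 \qquad \Theta_h(\rho)=0\quad\text{if }\Sigma=\emptyset.
\]

\subsection{Estimates for the Pointwise Error}\label{subsec:Pointwise}
For $\psi\in H^2(\Om)$, let $\cA\psi$ be the piecewise constant function with the value $|T|^{-1/2}|\psi|_{H^2(T)}$ on $T\in\cT_h$. Let $r_k=2^kh$, and let $N\leq C|\ln h|$ be the first index with $r_N\geq\diam\Om$. The following lemma is proved in Appendix~\ref{app:Pointwise}.

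\begin{lemma}\label{lem:Phi}
For each $\xi\in\Om$ there is a piecewise constant function $\Phi_\xi\geq0$ such that
\begin{alignat}{2}
 |(\psi-R_h\psi)(\xi)|&\leq C(\Phi_\xi,\cA\psi)&\quad&\forall\,\psi\in H^2(\Om)\cap H^1_0(\Om),\label{eq:Phi1}\\
 (\Phi_\xi,|v|)&\leq Ch^2\sum_{k=0}^Nr_k^{-3/2}\|v\|_{L^2(\Om\cap B(\xi,r_k))}&&\forall\,v\in\LT.\label{eq:Phi2}
\end{alignat}
The constants are independent of $\xi$.
\end{lemma}

We apply \eqref{eq:Phi2} to three functions. For $v=1$ it gives
\begin{equation}\label{eq:PhiL1}
 \|\Phi_\xi\|_{L^1(\Om)}\leq Ch^2|\ln h|.
\end{equation}
For $v=\sigma^{\lambda-2}$ and $\sigma(\xi)\geq\rho$, the $k$th term of the sum is at most $C\max(r_k,\rho)^{\lambda-2}$ by \eqref{eq:SigmaIntegral}. Hence
\begin{equation}\label{eq:PhiSigma}
 (\Phi_\xi,\sigma^{\lambda-2})\leq C\Theta_h(\rho).
\end{equation}
For $v=\cA Gf$ with bounded $f$, the $k$th term is at most
\[
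 r_k^{-3/2}|Gf|_{H^2(\Om\cap B(\xi,2r_k))}\leq Cr_k^{\lambda-2}\|f\|_\LI
\]
by \eqref{eq:Decay2}. In view of \eqref{eq:Phi1}, we obtain
\begin{equation}\label{eq:MaxNorm}
 \|E_hf\|_\LI\leq Ch^\lambda\|f\|_\LI.
\end{equation}

\subsection{Estimate for the Truncated Error of the Adjoint State}\label{subsec:Truncated}
The next lemma is the main step. Its proof adapts the Calder\'on--Zygmund proof of weak type estimates (cf.\ \cite{Stein}). The idea of replacing the smoothness of the kernel by local estimates for solutions comes from \cite{BK,Shen}.

\begin{lemma}\label{lem:Key}
For every configuration in $\cX_\rho$,
\[
 \|\min(1,|E_h\bar\nu|)\|_\LT\leq C\big(h|\ln h|^{1/2}+\Theta_h(\rho)^\theta\big).
\]
\end{lemma}
\begin{proof}
Let $\bar\nu_j=w_j[\bar y(x_j)-d_j]$ and $\Phi=\sum_j|\bar\nu_j|\Phi_{x_j}$, extended by zero to $\R^3$. Since $\sum_j|\bar\nu_j|\leq C$, the bounds \eqref{eq:PhiL1} and \eqref{eq:PhiSigma} hold for $\Phi$. The set
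\[
 F=\Big\{x\in\R^3:\ \int_{B(x,r)}\Phi\,dz\leq r^3\ \text{ for all }r>0\Big\}
\]
is closed, and the Hardy--Littlewood maximal inequality gives
\begin{equation}\label{eq:BadSet}
 |\R^3\setminus F|\leq C\|\Phi\|_{L^1(\Om)}\leq Ch^2|\ln h|.
\end{equation}
Let $\tau(x)=\dist(x,F)$. If $r\geq\tau(x)$, then $B(x,r)$ lies in a ball of radius $2r$ centered in $F$. Therefore
\begin{equation}\label{eq:Carleson}
 \int_{B(x,r)}\Phi\,dz\leq8r^3\qquad\text{for }r\geq\tau(x).
\end{equation}

Define $f=\sgn(E_h\bar\nu)\min(1,|E_h\bar\nu|)$ on $\Om\cap F$ and $f=0$ elsewhere. Let $\psi=Gf$ and $Y=\|f\|_\LT^2$. By \eqref{eq:BadSet} it is enough to estimate $Y$. We may assume $Y>0$, and then $\tau\leq\diam\Om$ in $\Om$. From \eqref{eq:Symmetry} and \eqref{eq:Phi1} we get
\begin{equation}\label{eq:Duality}
 Y\leq(E_h\bar\nu,f)=\sum_j\bar\nu_j(\psi-R_h\psi)(x_j)\leq C(\Phi,\cA\psi).
\end{equation}

Let $\tau_T$ and $\sigma_T$ be the minima of $\tau$ and $\sigma$ on $T$. We split $\Om$ into the unions $\Om_1$, $\Om_2$ and $\Om_3$ of the elements for which, respectively,
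\[
 \tau_T\leq4h,\qquad 4h<\tau_T\leq\sigma_T,\qquad \tau_T>\max(4h,\sigma_T).
\]

On $\Om_1$ the piecewise constant function $\Phi$ is bounded by $C$, by \eqref{eq:Carleson} with $r=5h$. Hence
\begin{equation}\label{eq:Part1}
 \int_{\Om_1}\Phi\,(\cA\psi)^2dx\leq C|\psi|_{H^2(\Om)}^2\leq CY.
\end{equation}

Let $x$ and $x'$ be interior points of an element $T\subset\Om_2$. The function $\psi$ is harmonic in $\Om\setminus F$, so we can apply \eqref{eq:ReverseHolder} at $x'$ with $r=\tau_T/4$. Since $B(x',\tau_T/4)\subset B(x,\tau(x)/2)$ and $\tau(x)\leq2\tau_T$, averaging over $x'$ gives
\[
 (\cA\psi)(x)^2\leq C\tau(x)^{-3}\int_{\Om\cap B(x,\tau(x)/2)}|D^2\psi(z)|^2dz.
\]
The condition $|x-z|<\tau(x)/2$ implies $|x-z|<\tau(z)<2\tau(x)$. Fubini's theorem and \eqref{eq:Carleson} then yield
\begin{equation}\label{eq:Part2}
 \int_{\Om_2}\Phi\,(\cA\psi)^2dx
 \leq C\int_{\Om\setminus F}\frac{|D^2\psi(z)|^2}{\tau(z)^3}\int_{B(z,\tau(z))}\Phi(x)\,dx\,dz\leq CY.
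\end{equation}

Finally, let $x'$ be an interior point of an element $T\subset\Om_3$. For $z\in F$ we have $\sigma(x')\leq\sigma_T+h\leq2|x'-z|$. Thus \eqref{eq:Kernel} implies
\[
 |D^2\psi(x')|\leq C\sigma(x')^{\lambda-2}\int_\Om|x'-z|^{-1-\lambda}|f(z)|\,dz.
\]
We use $|f|\leq1$ in $B(x',R)$ and the Cauchy--Schwarz inequality outside this ball. The integral is then at most $C(R^{2-\lambda}+R^{1/2-\lambda}Y^{1/2})$, and we choose $R=Y^{1/3}$. Averaging over $x'$ by means of \eqref{eq:SigmaIntegral} with $r=h$, we find
\begin{equation}\label{eq:Part3}
 \cA\psi\leq C\sigma^{\lambda-2}Y^{(2-\lambda)/3}\qquad\text{a.e. in }\Om_3.
\end{equation}

We insert \eqref{eq:Part1}--\eqref{eq:Part3} into \eqref{eq:Duality}, using the Cauchy--Schwarz inequality for the measure $\Phi\,dx$ on $\Om_1\cup\Om_2$. The result is
\[
 Y\leq C\|\Phi\|_{L^1(\Om)}^{1/2}Y^{1/2}+C(\Phi,\sigma^{\lambda-2})Y^{(2-\lambda)/3}.
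\]
One of the two terms on the right is at least $Y/2$. By \eqref{eq:PhiL1} and \eqref{eq:PhiSigma} we conclude that $Y\leq C\big(h^2|\ln h|+\Theta_h(\rho)^{3/(1+\lambda)}\big)$.
\end{proof}

\subsection{Error Estimates for the Optimal Control Problem}

\begin{theorem}\label{thm:Upper}
Every configuration satisfies
\begin{equation}\label{eq:Upper}
 \err\leq C\begin{cases}
 h&\text{if $d=2$},\\
 h|\ln h|^{1/2}&\text{if $d=3$ and $\omega\leq\pi/2$},\\
 h^{\frac{3\pi}{2(\pi+\omega)}}&\text{if $d=3$ and $\omega>\pi/2$}.
 \end{cases}
\end{equation}
If $d=3$, $\omega>\pi/2$ and $\rho\geq0$, then every configuration in $\cX_\rho$ satisfies
\begin{equation}\label{eq:UpperRho}
 \err\leq C\Big(h|\ln h|^{1/2}+\big[h^2\rho_h^{\lambda-2}\big(1+\ln(\rho_h/h)\big)\big]^\theta\Big).
\end{equation}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:Reduction} and \ref{lem:Truncation} give
\[
 \err\leq C\big(h+S_h+\|\min(1,|E_h\bar\nu|)\|_\LT\big).
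\]
For $d=2$ we apply \eqref{eq:Mass} and \eqref{eq:Crude}. For $d=3$ we apply \eqref{eq:MaxNorm} and Lemma~\ref{lem:Key}, which proves \eqref{eq:UpperRho} and the second case of \eqref{eq:Upper}. The third case is \eqref{eq:UpperRho} with $\rho=0$, because $\lambda\theta=3\pi/(2(\pi+\omega))<1$.
\end{proof}

\begin{remark}\label{rem:Layer}
The first order estimate in two dimensions is known (cf.\ \cite{BDE,BS}) and is included for comparison. In three dimensions, the identity
\begin{equation}\label{eq:Layer}
 (h^2\rho_h^{\lambda-2})^\theta=h\,\big(h^{2/3}/\rho_h\big)^{(2-\lambda)\theta}
\end{equation}
and the inequality $\theta<3/4$ show that $\err\leq Ch|\ln h|^{3/4}$ on $\cX_\rho$ when $\rho= h^{2/3}$. If $\rho=h^\gamma$ with a fixed $\gamma<2/3$, then $\err=O(h|\ln h|^{1/2})$ uniformly on $\cX_\rho$. This covers every fixed configuration.
\end{remark}

\section{Lower Bounds}\label{sec:Lower}
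Fix a ball $B(x_*,2\rho_0)\subset\Om$. For $d=3$ we have $S_h\leq Ch^\lambda$ by \eqref{eq:MaxNorm}. For $d=2$ we will only use tracking points in $B(x_*,\rho_0)$, and on this ball $|E_hf|\leq Ch^2|\ln h|^2\|f\|_\LI$ (cf.\ \cite[Lemma~4.4]{BMV}). In both cases $S_h=o(h)$ uniformly. Lemma~\ref{lem:Realization} and \eqref{eq:Reduction2} therefore give the following principle:
\begin{equation}\label{eq:Principle}
 \parbox{0.8\textwidth}{if $\|\nu\|\leq\kappa$ and $D_h(\nu)\geq ch$, then there is a configuration, located at the atoms of $\nu$, for which $\|\bar u-\bar u_h\|_\LT\geq c'D_h(\nu)$.}
\end{equation}

Let $t_0=\beta\max(|a|,|b|)$. Where $|G\nu|\geq t_0$, one of the two values $P(\pm G\nu/\beta)$ is $a$ and the other is $b$. Hence, for any ball $B\subset\Om$,
\begin{equation}\label{eq:Saturation}
 |G\nu|\geq t_0\text{ and }Q_hG_h\nu=0\text{ on }B
 \quad\Longrightarrow\quad \max_\pm D_h(\pm\nu)\geq\frac{b-a}2|B|^{1/2}.
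\end{equation}

For an element $T$ with centroid $\xi$ and a vector $v$ of length $c_0h$, we define
\begin{equation}\label{eq:ThreePoints}
 \nu_{T,v}=\frac\kappa4\big(\delta_{\xi+v}-2\delta_\xi+\delta_{\xi-v}\big).
\end{equation}
This source annihilates every function that is affine on $T$. In particular $G_h\nu_{T,v}=0$.

\subsection{Tracking Points in the Interior}
Here we take $x_*$ as the origin and set $\ell=h^{9/10}$.

\begin{lemma}\label{lem:Quadrupole}
Let $d=3$. Let $\nu$ be a source with $\|\nu\|\leq\kappa$ that annihilates affine functions, and suppose that $\nu$ and $G_h\nu$ vanish outside $B(0,2\ell)$. Let $A$ be the trace-free part of $\sum_j\nu_jx_jx_j^T$. If its spectral norm satisfies $|A|\geq ch^2$, then $\max_\pm D_h(\pm\nu)\geq c'|A|^{1/2}$.
\end{lemma}
\begin{proof}
The function $G(x,\xi)-(4\pi|x-\xi|)^{-1}$ is smooth in $\Om\times\Om$. A Taylor expansion in $\xi$ gives
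\[
 (G\nu)(x)=\frac{3\,x^TAx}{8\pi|x|^5}+O\big(\ell^3|x|^{-4}+\ell^2\big)\qquad\text{for }4\ell\leq|x|\leq\rho_0.
\]
Let $e$ be a unit eigenvector of $A$ for an eigenvalue of modulus $|A|$. On $B=B(2Re,R/4)$ the first term has modulus at least $c_1|A|R^{-3}$. Choose $R$ such that this number equals $2t_0$. Then $ch^{2/3}\leq R\leq C\ell^{2/3}$. For small $h$ the expansion is valid on $B$, its remainder is $O(h^{27/10-8/3})=O(h^{1/30})$, and $Q_hG_h\nu=0$ on $B$. Now apply \eqref{eq:Saturation}.
\end{proof}

\begin{theorem}\label{thm:Interior}
Let $d=2$ or $3$. For every mesh $\cT_h$ there is a configuration of three points in $B(x_*,\rho_0)$ such that $\|\bar u-\bar u_h\|_\LT\geq ch$.
\end{theorem}
\begin{proof}
Let $\nu=\nu_{T,v}$, where $T$ contains $x_*$. If $d=3$, then Lemma~\ref{lem:Quadrupole} applies with $|A|=\kappa|v|^2/3$. If $d=2$, then on $T$ we have
\[
 (G\nu)(x)=\frac{\kappa}{8\pi}\ln\frac{|x-\xi|^2}{|x-\xi-v|\,|x-\xi+v|}+O(h^2).
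\]
This is at most $-t_0$ on a disc $B(\xi,ch)$, and \eqref{eq:Saturation} applies. In both cases $\max_\pm D_h(\pm\nu)\geq ch$, and we conclude by \eqref{eq:Principle}.
\end{proof}

\subsection{Tracking Points near an Obtuse Edge}

\begin{theorem}\label{thm:Edge}
Let $d=3$ and $\omega>\pi/2$. The following statements hold for every mesh $\cT_h$.
\begin{enumerate}
\item[(i)] There is a configuration with one tracking point such that
\[
 \|\bar u-\bar u_h\|_\LT\geq ch^{\frac{3\pi}{2(\pi+\omega)}}.
\]
\item[(ii)] For $0\leq\rho\leq\rho_0$ there is a configuration in $\cX_\rho$ with three tracking points such that
\[
 \|\bar u-\bar u_h\|_\LT\geq c\big(h+(h^2\rho_h^{\lambda-2})^\theta\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We move the origin to the midpoint of an edge with dihedral angle $\omega$. In some ball $B(0,10R_0)$ the domain coincides with a wedge $W$ of opening $\omega$. Let $Z$ and $n$ be the harmonic function and the unit vector associated with $W$ in Appendix~\ref{app:Harmonic}. The function $Z$ is homogeneous of degree $\lambda$, and $B(4n,2)\subset W$ because $\omega>\pi/2$.

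Let $R\leq R_0$ and $x\in B_R=B(4Rn,R)$. Then $c/R\leq G(x,Rn/2)\leq C/R$. The lower bound follows by comparison with the Green's function of $W\cap B(0,10R)$ and scaling. Applying \eqref{eq:BHP} to $G(x,\cdot)$, we obtain a number $k(x)$ such that
\begin{gather}
 cR^{-1-\lambda}\leq k(x)\leq CR^{-1-\lambda},\label{eq:Edge1}\\
 |G(x,\xi)-k(x)Z(\xi)|\leq Ck(x)Z(\xi)(|\xi|/R)^\alpha\qquad\forall\,\xi\in W\cap B(0,R).\label{eq:Edge2}
\end{gather}

(i) Let $\xi$ be the centroid of an element that contains the origin, so that $ch^\lambda\leq Z(\xi)\leq h^\lambda$. For $0<\epsilon<1$ we consider the sources $\nu'=\epsilon\kappa\delta_\xi$ and $\nu''=\kappa\delta_{\epsilon\xi}$. Every $v_h\in V_h$ vanishes at the origin and hence satisfies $v_h(\epsilon\xi)=\epsilon v_h(\xi)$. Consequently
\begin{equation}\label{eq:Same}
 G_h\nu'=G_h\nu''.
\end{equation}
On the other hand, if $h/R$ is small, then \eqref{eq:Edge1} and \eqref{eq:Edge2} give
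\[
 G\nu'\geq c_1\epsilon h^\lambda R^{-1-\lambda},\qquad
 0\leq G\nu''\leq C_1\epsilon^\lambda h^\lambda R^{-1-\lambda}\qquad\text{on }B_R,
\]
with $c_1$ and $C_1$ independent of $\epsilon$. Since $\lambda>1$, we can fix $\epsilon$ such that $C_1\epsilon^{\lambda-1}t_0/c_1\leq\beta(b-a)/4$. We then define $R$ by $c_1\epsilon h^\lambda R^{-1-\lambda}=t_0$. This is a fixed multiple of $h^{\lambda/(1+\lambda)}$, so $R$ and $h/R$ tend to zero with $h$.

On $B_R$ we now have $G\nu'\geq t_0$ and $|G\nu''|\leq\beta(b-a)/4$. For one choice of the sign, therefore,
\[
 |P(\mp G\nu'/\beta)-P(0)|\geq\frac{b-a}2,\qquad
 |P(\mp G\nu''/\beta)-P(0)|\leq\frac{b-a}4\qquad\text{on }B_R.
\]
By \eqref{eq:Same} and the triangle inequality,
\[
 D_h(\pm\nu')+D_h(\pm\nu'')\geq\frac{b-a}4|B_R|^{1/2}\geq ch^{\lambda\theta}.
\]
Thus \eqref{eq:Principle} applies to one of the two sources.

(ii) Suppose first that $\rho_h\leq c_2h^{2/3}$, where the small constant $c_2$ is chosen below. Let $T$ be an element containing $4\rho_hn$, let $\xi$ be its centroid, and let $\nu=\nu_{T,v}$ with $v=t\xi$ and $t=c_0h/|\xi|$. We have $T\subset\bar B(4\rho_hn,\rho_h)$ and $B(4\rho_hn,2\rho_h)\subset\Om$. In particular the atoms of $\nu$ are at distance at least $\rho$ from $\Sigma$. Homogeneity gives
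\begin{align*}
 Z(\xi+v)-2Z(\xi)+Z(\xi-v)&=Z(\xi)\big[(1+t)^\lambda-2+(1-t)^\lambda\big]\\
 &\geq ch^2\rho_h^{\lambda-2}.
\end{align*}
Let $6\rho_h\leq R\leq R_0$ and $x\in B_R$. By \eqref{eq:Edge2}, the harmonic function $G(x,\cdot)-k(x)Z$ is bounded by $Ck(x)\rho_h^\lambda(\rho_h/R)^\alpha$ on $B(4\rho_hn,2\rho_h)$. Its second difference at $\xi$ is therefore at most $Ck(x)h^2\rho_h^{\lambda-2}(\rho_h/R)^\alpha$ in modulus. With \eqref{eq:Edge1} we find constants $K$ and $c_3$, independent of $c_2$, such that
\[
 G\nu\geq c_3h^2\rho_h^{\lambda-2}R^{-1-\lambda}\quad\text{on }B_R\qquad\text{if }K\rho_h\leq R\leq R_0.
\]
Define $R$ by $c_3h^2\rho_h^{\lambda-2}R^{-1-\lambda}=t_0$. Then $R\leq Ch^{\lambda/(1+\lambda)}\leq R_0$. Moreover $(R/\rho_h)^{1+\lambda}=c_3h^2/(t_0\rho_h^3)$, so that $R\geq K\rho_h$ if $c_2$ is small enough. From \eqref{eq:Saturation} we obtain
\[
 \max_\pm D_h(\pm\nu)\geq cR^{3/2}\geq c(h^2\rho_h^{\lambda-2})^\theta.
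\]
This is at least $ch$ by \eqref{eq:Layer}, and the claim follows from \eqref{eq:Principle}.

If $\rho_h>c_2h^{2/3}$, then $(h^2\rho_h^{\lambda-2})^\theta\leq Ch$ by \eqref{eq:Layer}, and we use the configuration of Theorem~\ref{thm:Interior}.
\end{proof}

\begin{remark}
Part (ii) shows that \eqref{eq:UpperRho} is sharp up to its logarithmic factors. In particular, by \eqref{eq:Layer}, the worst-case order on $\cX_\rho$ is less than one when $\rho=h^\gamma$ with $\gamma>2/3$.
\end{remark}

\begin{remark}
The weights play no role in Theorems~\ref{thm:Interior} and \ref{thm:Edge}. The same sources arise from $w_j=1$ and $d_j=y(x_j)-\nu_j$, and these data satisfy \eqref{eq:Size} with $M$ replaced by $3(1+y_{\max})+\kappa$. Both theorems therefore hold for the unweighted problem of \cite{BMV,BS} with bounded targets.
\end{remark}

\subsection{The Logarithmic Factor}
It is known from Haverkamp \cite{Haverkamp} and Kopteva \cite{Kopteva} that special meshes produce a logarithm in the pointwise error of linear elements. The following construction is in the same spirit. What we need from it is a consistency error for a \emph{harmonic} quadratic polynomial.

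Let $\Om=(-2,2)\times(-1,1)\times(-1,1)$ and $x_*=0$. In this subsection we denote the coordinates by $(s_1,s_2,s_3)$. The diagonals cut the rectangle $(-2,2)\times(-1,1)$ into four triangles, which we call sectors. We divide each sector uniformly into $m^2$ similar triangles, and the interval $(-1,1)$ into layers of thickness $1/m$. This partitions $\Om$ into prisms.

In each prism we order the vertices $p_1,p_2,p_3$ of the base by increasing $s_1+s_2$; there are no ties. Writing $p_i^-$ and $p_i^+$ for their lower and upper copies, we split the prism into the tetrahedra
\[
 [p_1^-,p_2^-,p_3^-,p_3^+],\qquad[p_1^-,p_2^-,p_2^+,p_3^+],\qquad[p_1^-,p_1^+,p_2^+,p_3^+].
\]
The resulting meshes are conforming and quasi-uniform, with $h$ proportional to $1/m$.

\begin{theorem}\label{thm:Log}
On each of these meshes there is a configuration, with all its points in $B(0,2h^{9/10})$, such that $\|\bar u-\bar u_h\|_\LT\geq ch|\ln h|^{1/2}$.
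\end{theorem}
\begin{proof}
Consider first a mesh of $\R^2$ or $\R^3$ that is invariant under a lattice of translations acting transitively on the nodes. For every quadratic polynomial $q$ and every nodal basis function $\phi$ we have
\begin{equation}\label{eq:Periodic}
 \int\nabla(I_hq-q)\cdot\nabla\phi\,dx=0,
\end{equation}
because $I_hq-q$ is periodic and the translates of $\phi$ add up to one. Over each sector, our planar and spatial meshes are portions of such meshes.

From now on let $q=s_1^2-s_2^2$. For an interior node $p$ of the planar mesh with basis function $\phi_p$, let $\mu_p=\int_{\R^2}\nabla I_hq\cdot\nabla\phi_p\,ds$. This number does not change when $q$ is replaced by $q(\cdot-p)$, since the difference is affine. If $p$ is interior to a sector, then $\mu_p=0$ by \eqref{eq:Periodic} and $\Delta q=0$. If $p\neq0$ lies on a diagonal, then the support of $\phi_p$ consists of two halves. Each half, together with its reflection in $p$, is the full patch of a translation invariant mesh. As $q(\cdot-p)$ is even about $p$, each half contributes zero, and again $\mu_p=0$. On the support of $\phi_0$ we have $I_hq=3m^{-2}(1-\phi_0)$, and so
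\[
 \mu_0=-3m^{-2}\int_{\R^2}|\nabla\phi_0|^2ds=-15m^{-2}.
\]

The spatial interpolant of $q$ is the planar one, regarded as a function independent of $s_3$. Its gradient jumps only across the vertical strips over the planar edges. Let $\phi_z$ be the basis function of an interior node $z=(p,i/m)$. On the strip over an edge $e$ ending at $p$, it is nonzero on three triangles of area $|e|/(2m)$. Its integral over this strip is thus $|e|/(2m)=m^{-1}\int_e\phi_p$, and it vanishes on all other strips. Elementwise integration by parts gives
\begin{equation}\label{eq:Axis}
 (\nabla I_hq,\nabla\phi_z)=\frac{\mu_p}m=\begin{cases}-15m^{-3}&\text{if }p=0,\\0&\text{otherwise}.\end{cases}
\end{equation}

Choose $\chi\in C_c^\infty(B(0,1))$ with $0\leq\chi\leq1$ and $\chi=1$ on $B(0,1/2)$. With $\ell=h^{9/10}$, we define
\[
 \zeta(x)=\frac{\chi(x/\ell)}{(|x|^2+h^2)^{1/2}},\qquad
 \nu=\sum_z\nu_z\delta_z,\qquad \nu_z=(\nabla I_h\zeta,\nabla\phi_z),
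\]
where $z$ runs over the interior nodes. Then $G_h\nu=I_h\zeta$, and both $\nu$ and $G_h\nu$ vanish outside $B(0,2\ell)$. For continuous $v$ we have $\sum_z\nu_zv(z)=(\nabla I_h\zeta,\nabla I_hv)$. Hence $\nu$ annihilates affine functions, and \eqref{eq:Axis} implies
\begin{equation}\label{eq:Moment}
 \Big|\sum_z\nu_zq(z)\Big|=15m^{-3}\sum_i\zeta(0,0,i/m)\geq ch^2\ln(\ell/h)\geq ch^2|\ln h|.
\end{equation}

It remains to bound $\|\nu\|$. Direct differentiation shows that $\|\Delta\zeta\|_{L^1(\Om)}\leq C$ and $|D^k\zeta(x)|\leq C(|x|+h)^{-1-k}$ for $k\leq3$. We write
\[
 \nu_z=-(\Delta\zeta,\phi_z)+(\nabla(I_h\zeta-\zeta),\nabla\phi_z).
\]
The moduli of the first terms add up to at most $C$. The second term is bounded by $Ch^3(|z|+h)^{-3}$, and the sum of this bound over the nodes in the two diagonal planes is at most $C$. At every other node, \eqref{eq:Periodic} allows us to subtract from $\zeta$ its quadratic Taylor polynomial at $z$. This improves the bound to $Ch^4(|z|+h)^{-4}$, whose sum over all nodes is at most $C$. Therefore $\|\nu\|\leq C$.

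A fixed multiple of $\nu$ now satisfies the hypotheses of Lemma~\ref{lem:Quadrupole}, and \eqref{eq:Moment} gives $2|A|\geq|A_{11}-A_{22}|\geq ch^2|\ln h|$. The theorem follows from \eqref{eq:Principle}.
\end{proof}

\section{Concluding Remarks}\label{sec:Conclusion}
For a fixed $\beta$ and data bounded as in \eqref{eq:Size}, neither the number of the tracking points nor their mutual distances can push the error above $Ch|\ln h|^{1/2}$. Only the proximity of an obtuse edge can do so. In two dimensions, Theorem~\ref{thm:Interior} shows that the nearly second order estimates of \cite{BMV,BS} for the variational discretization cannot be uniform in the tracking points.

Since the constants do not depend on $J$, Theorem~\ref{thm:Upper} extends to a tracking term $\frac12\int_\Om(y-y_d)^2d\mu$, where $\mu$ is a positive Borel measure, $y_d\in L^2(\mu)$ and $\int_\Om(1+|y_d|)\,d\mu\leq M$. For \eqref{eq:UpperRho} one assumes $\sigma\geq\rho$ on the support of $\mu$. Indeed, Lemma~\ref{lem:H1} and Section~\ref{sec:SetUp} only require replacing sums by integrals. The proof of Lemma~\ref{lem:Key} uses nothing about $\bar\nu$ except its mass and its support, and the estimate passes to general measures because $\xi\mapsto E_h\delta_\xi$ is uniformly continuous with values in $\LT$. Tracking along curves and surfaces that reach the boundary is thus included.

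The configurations in Section~\ref{sec:Lower} depend on the mesh. Our lower bounds therefore do not address the question raised in \cite{BMV} of the best order for one fixed configuration in three dimensions. We have also not decided whether the factor $1+\ln(\rho_h/h)$ in \eqref{eq:UpperRho} is necessary.

\appendix

\section{Second Derivatives of Harmonic Functions in a Convex Polyhedron}\label{app:Harmonic}
Let $d=3$. Estimates of the kind proved here belong to the theory in \cite{MR,GLRS}. We give direct proofs because we need the endpoint exponent $\lambda$.

Let $W$ be a wedge of opening $\pi/\mu$ with $\mu>1$, given by $0<\vartheta<\pi/\mu$ in cylindrical coordinates $(\varrho,\vartheta,t)$. Let $Z=\varrho^\mu\sin(\mu\vartheta)$, and let $n$ be the unit vector with $t=0$ that bisects $W$. We use the boundary Harnack principle with H\"older continuity of quotients (cf.\ \cite{JK}) in the following form. If $v$ is positive and harmonic in $W\cap B(0,2R)$ and vanishes continuously on $\partial W\cap B(0,2R)$, then there is a number $k$ such that
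\begin{equation}\label{eq:BHP}
 c\leq\frac{kR^\mu}{v(Rn/2)}\leq C,\qquad
 \Big|\frac{v(\xi)}{Z(\xi)}-k\Big|\leq Ck\Big(\frac{|\xi|}R\Big)^\alpha\quad\forall\,\xi\in W\cap B(0,R).
\end{equation}
Here $c$, $C$ and $\alpha>0$ depend only on $\mu$.

\begin{lemma}\label{lem:Harmonic}
Let $x\in\Om$, $0<r\leq\diam\Om$ and $U=\Om\cap B(x,r)$. Let $v\in C(\bar U)$ be harmonic in $U$ and vanish on $\partial\Om\cap B(x,r)$. Then
\begin{equation}\label{eq:Harmonic}
 |D^2v(x)|\leq C\big(r^{-2}+r^{-\lambda}\sigma(x)^{\lambda-2}\big)\|v\|_{L^\infty(U)}.
\end{equation}
If in addition $r\leq\sigma(x)$ and $v\in H^2(U)$, then
\begin{equation}\label{eq:ReverseHolder}
 |D^2v(x)|\leq Cr^{-3/2}|v|_{H^2(U)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $s$ be the distance from $x$ to the union of all closed edges. Two distinct closed faces are either a positive distance apart, or they meet in an edge or a vertex. In the latter case the distance to their intersection is at most $C$ times the sum of the distances to the two faces. Hence there is $c_\Om\in(0,1)$ such that $B(x,c_\Om s)$ meets at most one face. By odd reflection, $v$ extends harmonically to $B(x,c_\Om\min(s,r))$. If $s\geq r/16$, both assertions follow from the interior estimates for harmonic functions.

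Suppose that $s<r/16$, and let $z$ be a point of an edge $e$ with $|x-z|=s$. Set $\mu=\lambda$ if $e$ is obtuse and $\mu=2$ otherwise. By convexity, $\Om$ lies in a wedge $W$ of opening $\pi/\mu$ whose edge contains $e$. Let $H$ be the bounded harmonic function in $W\cap B(z,r/2)$ with boundary values $1$ on the sphere and $0$ on $\partial W$. The maximum principle gives $|v|\leq\|v\|_{L^\infty(U)}H$ in $\Om\cap B(z,r/2)$, and \eqref{eq:BHP} gives $H\leq C(s/r)^\mu$ in $W\cap B(z,2s)$. The interior estimate on $B(x,c_\Om s)$ then yields
\[
 |D^2v(x)|\leq Cs^{-2}(s/r)^\mu\|v\|_{L^\infty(U)}.
\]
This proves \eqref{eq:Harmonic}, since $s=\sigma(x)$ when $e$ is obtuse.

The convex set $U'=\Om\cap B(z,r/2)\subset U$ contains the image of $\Om$ under the dilation about $z$ with ratio $r/(2\diam\Om)$. Thus it contains a ball of radius $cr$, and its boundary contains a disc of radius $cr$ in each of the two faces adjacent to $e$. The Poincar\'e--Friedrichs inequality holds on $U'$ with constant $Cr$ for functions that vanish on one of these discs. We apply it to $v$ and to the derivatives of $v$ along either face. The directions of the two faces span $\R^3$, and so
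\[
 \|v\|_{L^2(U')}\leq Cr\|\nabla v\|_{L^2(U')}\leq Cr^2|v|_{H^2(U)}.
\]
The extension of $|v|$ by zero is subharmonic in $B(z,r/2)$. It follows that $|v|\leq Cr^{1/2}|v|_{H^2(U)}$ in $\Om\cap B(z,r/4)$. This set contains $\Om\cap B(x,r/8)$, and \eqref{eq:Harmonic} with the radius $r/8\leq\sigma(x)$ gives \eqref{eq:ReverseHolder}.
\end{proof}

Recall that $0\leq G(x,z)\leq(4\pi|x-z|)^{-1}$. Applying \eqref{eq:Harmonic} to $G(\cdot,z)$ with $r=|x-z|/2$, we get
\begin{equation}\label{eq:Kernel}
 |D_x^2G(x,z)|\leq C\big(|x-z|^{-3}+\sigma(x)^{\lambda-2}|x-z|^{-1-\lambda}\big).
\end{equation}
We also have
\begin{equation}\label{eq:SigmaIntegral}
 \|\sigma^{\lambda-2}\|_{L^2(B(x,r))}\leq Cr^{3/2}\max(r,\sigma(x))^{\lambda-2}.
\end{equation}
This is clear if $\sigma(x)\geq2r$. Otherwise it follows by integration in cylindrical coordinates about each obtuse edge, because $2\lambda-4>-2$.

\begin{lemma}\label{lem:Decay}
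Let $\xi\in\Om$, $s>0$ and $0<r\leq4\diam\Om$. Then
\begin{alignat}{2}
 |Gf|_{H^2(\Om\cap B(\xi,r))}&\leq C(r/s)^{\lambda-1/2}\|f\|_\LT&\qquad&\text{if $f=0$ in $\Om\cap B(\xi,s)$},\label{eq:Decay1}\\
 |Gf|_{H^2(\Om\cap B(\xi,r))}&\leq Cr^{\lambda-1/2}\|f\|_\LI&&\text{for all $f\in\LI$}.\label{eq:Decay2}
\end{alignat}
\end{lemma}
\begin{proof}
For $r\geq s/2$, \eqref{eq:Decay1} is a consequence of \eqref{eq:ER}. For $r<s/2$ and $x\in\Om\cap B(\xi,r)$, the bound \eqref{eq:Kernel} and the Cauchy--Schwarz inequality give
\[
 |D^2Gf(x)|\leq C\big(s^{-3/2}+\sigma(x)^{\lambda-2}s^{1/2-\lambda}\big)\|f\|_\LT,
\]
and we integrate by means of \eqref{eq:SigmaIntegral}.

For \eqref{eq:Decay2} we split $f$ into its parts on $B(\xi,r)$ and on the shells $2^ir\leq|x-\xi|<2^{i+1}r$ with $i\geq0$ and $2^ir\leq\diam\Om$. By \eqref{eq:ER} and \eqref{eq:Decay1}, the left-hand side is at most
\[
 C\Big(r^{3/2}+r^{\lambda-1/2}\sum_i(2^ir)^{2-\lambda}\Big)\|f\|_\LI\leq Cr^{\lambda-1/2}\|f\|_\LI.\qedhere
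\]
\end{proof}

\section{Proof of Lemma~\ref{lem:Phi}}\label{app:Pointwise}
We use a regularized Green's function and a dyadic decomposition, following the method of Schatz and Wahlbin \cite{SW}. Related weighted estimates on convex polyhedra are proved in \cite{LV}.

Let $T_\xi$ be an element containing $\xi$. Let $\tilde\delta$ be the function that is affine on $T_\xi$, vanishes elsewhere and satisfies $(\tilde\delta,v)=v(\xi)$ for affine $v$. Scaling gives $\|\tilde\delta\|_{L^1(\Om)}\leq C$ and $\|\tilde\delta\|_\LT\leq Ch^{-3/2}$. We set
\[
 g=G\tilde\delta,\qquad \eta=g-R_hg,\qquad O_r=\{x\in\Om:|x-\xi|>r\}.
\]
Then
\begin{equation}\label{eq:B1}
 \|\nabla\eta\|_\LT\leq Ch^{-1/2},\qquad |g|_{H^2(O_r)}\leq Cr^{-3/2}\quad\text{for }r\geq2h.
\end{equation}
The first bound is the energy error estimate. The second follows from \eqref{eq:Kernel} and \eqref{eq:SigmaIntegral} by summation over dyadic shells.

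Define the finite number
\[
 \Lambda=\sup_{r\geq0}h^{-1}(h+r)^{3/2}\|\nabla\eta\|_{L^2(O_r)},
\]
and let $\Psi$ be the piecewise constant function equal to $h|T|^{-1/2}\|\nabla\eta\|_{L^2(T)}$ on $T$. Since the elements have diameter at most $h$, we have $\|\Psi\|_{L^2(O_r)}\leq C\Lambda h^2(h+r)^{-3/2}$. The Cauchy--Schwarz inequality on $B(\xi,r_0)$ and on the shells $B(\xi,r_k)\setminus B(\xi,r_{k-1})$ gives
\begin{equation}\label{eq:B2}
 (\Psi,|v|)\leq C\Lambda h^2\sum_{k=0}^Nr_k^{-3/2}\|v\|_{L^2(\Om\cap B(\xi,r_k))}.
\end{equation}
Galerkin orthogonality and the interpolation estimate on each element give, for $\psi\in H^2(\Om)\cap H^1_0(\Om)$,
\begin{equation}\label{eq:B3}
 |(\nabla\eta,\nabla\psi)|=|(\nabla\eta,\nabla(\psi-I_h\psi))|\leq C(\Psi,\cA\psi).
\end{equation}

We claim that $\Lambda\leq C$. Let $f$ vanish outside $O_s$ and satisfy $\|f\|_\LT=1$. Using \eqref{eq:B3} with $\psi=Gf$, then \eqref{eq:B2} and \eqref{eq:Decay1}, we obtain
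\[
 |(\eta,f)|\leq C\Lambda h^2\sum_{k=0}^Nr_k^{-3/2}(r_k/s)^{\lambda-1/2}.
\]
As $\lambda<2$, the sum is dominated by its first term. Therefore
\begin{equation}\label{eq:B4}
 \|\eta\|_{L^2(O_s)}\leq C\Lambda h^\lambda s^{1/2-\lambda}.
\end{equation}
The local energy estimate of Nitsche and Schatz holds up to the boundary (cf.\ \cite[Theorem~3.4]{DGS}). It provides a constant $K_0\geq 8$ such that, for $K_0h\leq r\leq\diam\Om$,
\[
 \|\nabla\eta\|_{L^2(O_r)}\leq C\big(\|g-I_hg\|_{H^1(O_{r/2})}+r^{-1}\|g-I_hg\|_{L^2(O_{r/2})}+r^{-1}\|\eta\|_{L^2(O_{r/2})}\big).
\]
By \eqref{eq:B1} and \eqref{eq:B4}, the right-hand side is at most $Chr^{-3/2}\big(1+\Lambda(h/r)^{\lambda-1}\big)$. Given $K\geq K_0$, we use this bound for $r\geq Kh$ and the first bound in \eqref{eq:B1} for $r<Kh$. We find
\[
 \Lambda\leq CK^{3/2}+CK^{1-\lambda}\Lambda,
\]
with $C$ independent of $K$. Since $\lambda>1$, a large $K$ proves the claim.

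Finally, $(\tilde\delta,\psi-R_h\psi)=(\nabla\eta,\nabla\psi)$, and hence
\[
 (\psi-R_h\psi)(\xi)=(\psi-I_h\psi)(\xi)-(\tilde\delta,\psi-I_h\psi)+(\nabla\eta,\nabla\psi).
\]
The first two terms on the right are bounded by
\[
 C\|\psi-I_h\psi\|_{L^\infty(T_\xi)}\leq Ch^{1/2}|\psi|_{H^2(T_\xi)}\leq Ch^{-1}\int_{T_\xi}\cA\psi\,dx.
\]
Let $\Phi_\xi=\Psi+h^{-1}\mathbf{1}_{T_\xi}$. Then \eqref{eq:Phi1} follows from \eqref{eq:B3}. The estimate \eqref{eq:Phi2} follows from \eqref{eq:B2}, the claim, and the bound $\|h^{-1}\mathbf{1}_{T_\xi}\|_\LT\leq Ch^2r_0^{-3/2}$.\qed

\end{document}
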